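\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\Min}{minimize}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mP}{\mathbf{\Phi}}

\begin{document}
\title{A Short Proof of the Error Bounds for Signal Recovery
from Saturated Measurements by Linear Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear loss lets a sparse decoder use the signs of saturated
measurements. He, Huang, Liu, and Yan bounded the error of this decoder
for the $\ell_1$ and $\ell_0$ penalties. We give a short, self-contained
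proof of both bounds, with the same factors and the same probability.
The saturated part needs a one-line inequality for the hyperbolic
cosine, the unsaturated part needs only the lengths of the columns of
the sensing matrix, and one calculation covers both penalties. The
zero-mean assumption on the noise is not used. The constant left
unspecified in the original theorem is made explicit, and two examples
show that its growth with the noise level and with the weight of the
linear loss is unavoidable.
\end{abstract}

\begin{IEEEkeywords}
compressive sensing, saturation, linear loss, error bound.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{detector} with a finite range reports only the side on
which a large input has left that range. For a signal
$\bar\vx\in\mathbb{R}^N$, a sensing matrix $\mP$ with rows
$\phi_1^\top,\dots,\phi_M^\top$, and noise $n_i$, the reading $y_i$ is
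$\phi_i^\top\bar\vx+n_i$ clipped to $[y_{\min},y_{\max}]$. Put $s_i=1$
if $y_i=y_{\max}$, $s_i=-1$ if $y_i=y_{\min}$, and $s_i=0$ otherwise.
The data then fall into two parts:
\begin{enumerate}
\item the $M_1$ unsaturated rows, where $s_i=0$, collected in
$(\mP_1,\vy_1)$;
\item the $M_2$ saturated rows, where $|s_i|=1$, collected in
$(\mP_2,\vy_2,\vs_2)$.
\end{enumerate}

Saturated rows have been used through consistency
constraints~\cite{laska,liu,foucart}, a hinge loss~\cite{huang}, and a
likelihood~\cite{banerjee}. He, Huang, Liu, and Yan~\cite{he} chose a
linear loss, which permits fast algorithms even for nonconvex penalties.
Their main theorem bounds the recovery error for the $\ell_1$ and
$\ell_0$ penalties.

The argument in~\cite{he} rests on a lemma computing expectations and a
concentration lemma involving both parts of the data. It then treats the
two penalties in turn. (The lemmas are proved in a supplement, which is
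not part of the arXiv text and which we have not seen.) We know of no
other proof of this theorem. Its closest predecessor is the analysis by
Zhang, Yi, and Jin~\cite{zhang} of a penalized form of the one-bit
program of Plan and Vershynin~\cite{plan}. Shen~\cite{shen} gave a
concise analysis of a sparsity-constrained form. Both concern purely
one-bit data and rely on a Hoeffding-type inequality for sub-Gaussian
variables.

In this letter, we keep the starting point of~\cite{zhang,he}, which is
to compare the objective at the estimate and at the true signal and to
control a gradient in the $\ell_\infty$ norm. We simplify the rest in
three ways. First, no cancellation is sought in the unsaturated noise.
The Cauchy--Schwarz inequality suffices, so the distribution of that
noise, which is distorted by discarding the saturated rows, plays no
role. Second, one line bounds the exponential moment of a saturated
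term. It requires no sub-Gaussian norms, no quoted concentration
theorem, and no tail estimate for a row conditioned on saturation.
Third, the factors $3$ and $4$ in the two bounds arise together, as the
values of $2+2^{1-q}$ at $q=1$ and $q=0$. The tools are classical. The
exponential moment bound is a scalar form of symmetrization and
contraction~\cite{ledoux}, the identity for the mean is
from~\cite{plan,zhang}, and subadditivity of $|x|^q$ is the usual device
in $\ell_q$ recovery, e.g.,~\cite{lai}.

\section{Error Bounds for Recovery from Saturated Measurements}
\label{sec:main}
As in~\cite{he}, let $\|\bar\vx\|_2=1$ and $K=\|\bar\vx\|_0$. For a
penalty $f$ and a weight $\gamma>0$, the decoder, called M1bit-CS-L, is
\begin{equation}\label{program}
\Min_{\|\vx\|_2\le1}\ f(\vx)+F(\vx),\qquad
F(\vx)=\frac{1}{2M_1}\|\mP_1\vx-\vy_1\|_2^2
-\frac{\gamma}{M_2}\vs_2^\top(\mP_2\vx-\vy_2).
\end{equation}
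It is defined when $M_1,M_2\ge1$, and nothing is asserted about other
outcomes.

\begin{assumption}\label{a1}
The unsaturated noise $\vr=\vy_1-\mP_1\bar\vx$ obeys
$\|\vr\|_\infty\le\epsilon$.
\end{assumption}

\begin{assumption}\label{a2}
The pairs $(\phi_i,s_i)$ are independent, with
$\phi_i\sim\mathcal{N}(\mathbf{0},\mathbf{I})$, $\Prob[s_i\ne0]=p$, and
$\E[s_i\mid\phi_i]=\eta(\phi_i^\top\bar\vx)$ for a function $\eta$.
\end{assumption}

Assumption~\ref{a1} is weaker than its counterpart in~\cite{he}, which
also bounds the residuals of the saturated rows and requires $\vr$ to
have mean zero. Assumption~\ref{a2} spells out the model of~\cite{plan}
adopted in~\cite{he}. It holds, for instance, for i.i.d.\ noise
independent of $\mP$. With $g\sim\mathcal{N}(0,1)$, set
\[
\lambda=\E[\eta(g)g],\qquad
\sigma=\max\Big\{\frac{\epsilon}{M_1},\frac{\gamma}{M_2}\Big\},\qquad
L=t+\log N.
\]
The bounds presuppose $\lambda>0$. We take $t\ge1$, since the
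probability $1-e^{1-t}$ below is otherwise negative.

\begin{lemma}\label{lem}
Let $(\phi_i,s_i,\xi_i)$, $i=1,\dots,M$, be independent triples with
$\phi_i\sim\mathcal{N}(\mathbf{0},\mathbf{I})$ and $|\xi_i|\le1$.
Outside an event of probability at most $2e^{-t}$,
\[
\Big\|\sum_{i=1}^M\Big(\xi_i\phi_i
-\E\big[\xi_i\phi_i\,\big|\,|s_i|\big]\Big)\Big\|_\infty\le\sqrt{8ML}.
\]
\end{lemma}

\begin{proof}
Fix $i$, a coordinate $j$, and $u\in\mathbb{R}$. Let $X=u\xi_i\phi_{ij}$
and $m=\E[X\mid|s_i|]$. By the arithmetic--geometric mean inequality,
Jensen's inequality, and $|\xi_i|\le1$, in this order,
\[
\E e^{X-m}\le\tfrac12\E\big[e^{2X}+e^{-2m}\big]\le\E\cosh(2X)
\le\E\cosh(2u\phi_{ij})=e^{2u^2}.
\]
By independence, the $j$th coordinate $S_j$ of the sum has
$\E e^{uS_j}\le e^{2Mu^2}$. Markov's inequality with
$u=\pm\sqrt{L/(2M)}$ gives $\Prob[|S_j|>\sqrt{8ML}]\le2e^{-L}$. Now sum
over the $N$ coordinates.
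\end{proof}

The following is Theorem~1 of~\cite{he}. The constant $c$ is not
specified there, and \eqref{nu} supplies it.

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1} and~\ref{a2}, let
\begin{equation}\label{nu}
\nu=2c\sqrt{\sigma M(t+\log N)},\qquad
c\ge\sqrt{8\epsilon}+\sqrt{8\gamma/M_2}.
\end{equation}
In particular, $c=6$ is allowed whenever $\epsilon\le1$ and
$\gamma\le M_2$. With probability at least $1-e^{1-t}$, every minimizer
$\hat\vx$ of~\eqref{program} satisfies
\begin{align}
\|\hat\vx-\bar\vx\|_2&\le\frac{3p\nu}{\gamma\lambda}\sqrt{K}
&&\text{if } f(\vx)=\nu\|\vx\|_1,\label{b1}\\
\|\hat\vx-\bar\vx\|_2&\le\sqrt{\frac{4p\nu}{\gamma\lambda}K}
&&\text{if } f(\vx)=\nu\|\vx\|_0.\label{b0}
\end{align}
\end{theorem}

\begin{proof}
Put $\kappa=\gamma\lambda/p$. Then $-\nabla F(\bar\vx)=\kappa\bar\vx+\vw$,
where
\begin{equation}\label{w}
\vw=\frac{\gamma}{M_2}\Big(\mP^\top\vs-\frac{M_2\lambda}{p}\bar\vx\Big)
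+\frac{1}{M_1}\mP_1^\top\vr.
\end{equation}

\emph{The saturated part.} The component of $\phi_i$ orthogonal to
$\bar\vx$ is centered and independent of $\phi_i^\top\bar\vx$, so
$\E[s_i\phi_i]=\E[\eta(\phi_i^\top\bar\vx)\phi_i]=\lambda\bar\vx$. As
$s_i\phi_i$ vanishes when $s_i=0$, it follows that
$\E[s_i\phi_i\mid|s_i|]=|s_i|\lambda\bar\vx/p$. The bracket
in~\eqref{w} is therefore the sum in Lemma~\ref{lem} with $\xi_i=s_i$.

\emph{The unsaturated part.} For a column $\mathbf{a}$ of $\mP$,
convexity gives $\E e^{\|\mathbf{a}\|_2^2/(4M)}\le\E e^{g^2/4}=\sqrt2$.
By Markov's inequality, all columns have length at most $\sqrt{8ML}$,
except with probability $\sqrt2Ne^{-2L}\le\sqrt2e^{-2t}$.
Cauchy--Schwarz then gives
$\|\mP_1^\top\vr\|_\infty\le\sqrt{8ML}\,\epsilon\sqrt{M_1}$.

Hence, outside an event of probability at most
$2e^{-t}+\sqrt2e^{-2t}<e^{1-t}$,
\begin{equation}\label{wbound}
\|\vw\|_\infty
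\le\Big(\frac{\gamma}{M_2}+\frac{\epsilon}{\sqrt{M_1}}\Big)\sqrt{8ML}
\le\Big(\sqrt{\frac{\gamma}{M_2}}+\sqrt{\epsilon}\Big)\sqrt{8\sigma ML}
\le\frac{\nu}{2}.
\end{equation}

\emph{Both penalties.} Write $f(\vx)=\nu\sum_j|x_j|^q$ with $q\in[0,1]$
and $0^0=0$. Let $\vh=\hat\vx-\bar\vx$, which we may suppose is nonzero.
The constraint $\|\bar\vx+\vh\|_2\le1$ says that
$\bar\vx^\top\vh\le-\|\vh\|_2^2/2$. Optimality and the convexity of $F$
give $f(\hat\vx)-f(\bar\vx)\le(\kappa\bar\vx+\vw)^\top\vh$. Together
with~\eqref{wbound}, these yield
\[
\frac{\kappa}{2\nu}\|\vh\|_2^2
\le\sum_{j=1}^N\Big(|\bar x_j|^q-|\hat x_j|^q+\frac{|h_j|}{2}\Big).
\]
Since $|h_j|/2\le1$, we have $|h_j|/2\le2^{-q}|h_j|^q$. Thus a term with
$\bar x_j=0$ is nonpositive. Each of the other $K$ terms is at most
$(1+2^{-q})|h_j|^q$, by subadditivity of $|\cdot|^q$. By H\"older's
inequality, their sum is at most $(1+2^{-q})K^{1-q/2}\|\vh\|_2^q$.
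Therefore
\begin{equation}\label{bq}
\|\vh\|_2^{2-q}\le(2+2^{1-q})\,\frac{p\nu}{\gamma\lambda}\,K^{1-q/2}.
\end{equation}
This is~\eqref{b1} for $q=1$ and~\eqref{b0} for $q=0$.
\end{proof}

The exceptional event depends only on $\mP$, $\vs$, and $t$. So $\gamma$
and $\nu$ may be chosen after seeing the data, and Assumption~\ref{a1}
need hold only for the outcome at hand. A deterministic constant valid
for all outcomes is $c=3(\sqrt\epsilon+\sqrt\gamma)$. For
$\epsilon\le1$, the choice $\gamma=M_2$, $c=6$ turns~\eqref{b1} into
\[
\|\hat\vx-\bar\vx\|_2
\le\frac{36}{\lambda}\cdot\frac{pM}{M_2}\sqrt{\frac{K(t+\log N)}{M}},
\]
where $pM=\E M_2$.

With $t$, $c$, and $p/\lambda$ fixed and $N\ge2$, the two bounds have
orders $\sqrt{\sigma MK\log N}/\gamma$ and
$(\sigma MK^2\log N/\gamma^2)^{1/4}$. The first is displayed
in~\cite{he} with $\sqrt\gamma$ in the denominator. That form also
holds, because $\sigma M\ge\gamma$ and the error never exceeds $2$.

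\section{Error Bounds for Uncorrelated Noise}\label{sec:uncorr}
The zero-mean assumption of~\cite{he} could be read more strongly, as
saying that the unsaturated noise is uncorrelated with its sensing
vector. Under that reading, a second use of Lemma~\ref{lem} replaces the
Cauchy--Schwarz step.

\begin{theorem}\label{thm2}
Let Assumption~\ref{a2} hold, and let Assumption~\ref{a1} hold almost
surely. Suppose that the triples $(\phi_i,s_i,n_i)$ are independent and
that $\E[n_i\phi_i\mid s_i=0]=\mathbf{0}$. Then the conclusion of
Theorem~\ref{thm} holds for every $c\ge8\sqrt\sigma$, that is, for every
$\nu\ge16\sigma\sqrt{ML}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem}, with $t+1$ in place of $t$, to $\xi_i=s_i$ and to
$\xi_i=(1-|s_i|)n_i/\epsilon$. In the second case the conditional means
vanish, and the sum is $\mP_1^\top\vr/\epsilon$. Except with probability
$4e^{-t-1}<e^{1-t}$, \eqref{w} gives
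$\|\vw\|_\infty\le2\sigma\sqrt{8M(L+1)}\le8\sigma\sqrt{ML}\le\nu/2$.
The derivation of~\eqref{bq} is unchanged.
\end{proof}

\section{Examples on the Size of the Constant}\label{sec:ex}
No single number $c$ makes the theorem of~\cite{he} true for all
$\epsilon$ and $\gamma$. Indeed, neither square root in the condition on
$c$ in~\eqref{nu} can be replaced by a function of slower growth. The
two examples below show this and are not needed for the proofs above.
In both, the noise is independent of $\mP$, the unsaturated noise has
mean zero, and the bounds fail on outcomes satisfying the full condition
$\|\mP\bar\vx-\vy\|_\infty\le\epsilon$ of~\cite{he}. We fix $t=2$, so
the permitted failure probability is $1/e$.

First, we let the noise grow. Take $N=1$, $\bar x=1$,
$y_{\max}=-y_{\min}=\epsilon$, $\gamma=\epsilon/2$, and $M=\epsilon^2$,
where $\epsilon\to\infty$ through the integers. Let $n_i=\pm\epsilon$
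with independent fair signs. The unsaturated noise has mean zero by
symmetry. With probability tending to one, $0<|\phi_i|<2\epsilon$ for
all $i$. On that event, $\|\mP\bar x-\vy\|_\infty\le\epsilon$, row $i$
saturates exactly when $n_i\phi_i>0$, and
\[
F'(x)=\frac{x-1}{M_1}\sum_{s_i=0}\phi_i^2
+\frac{\epsilon}{M_1}\sum_{s_i=0}|\phi_i|
-\frac{\epsilon}{2M_2}\sum_{s_i\ne0}|\phi_i|.
\]
The sign of $n_i\phi_i$ is fair and independent of $|\phi_i|$. By the
law of large numbers, $F'(x)/\epsilon\to\frac12\E|g|>0$ in probability,
uniformly on $[0,1]$. So, with probability tending to one, $\hat x\le0$
for either penalty, and the error is at least $1$. On the other hand,
$\lambda/p\to\E|g|$ and $\sigma M/\epsilon\to2$ in probability, so
$p\nu/(\gamma\lambda)$ has order $c/\sqrt\epsilon$. Both bounds
therefore fail if $c=o(\sqrt\epsilon)$, although $\gamma/M_2\to0$.

Next, we let the weight grow. Take $N=2$, $\bar\vx=(1,0)^\top$,
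thresholds $\pm1$, and no noise. Fix $M$ and $\epsilon$ so that
$M_1,M_2\ge1$ and $\|\mP\bar\vx-\vy\|_\infty\le\epsilon$ hold together
with probability above $1/2$. Let $\gamma\to\infty$ with
$c=o(\sqrt\gamma)$. On this event $\nu/\gamma\to0$, so both bounds tend
to zero. The objective divided by $\gamma$ converges uniformly on the
unit ball to a constant minus $\vv^\top\vx$, where
$\vv=\mP^\top\vs/M_2$. The second column of $\mP$ is independent of
$\vs$, so $v_2\ne0$ almost surely on this event. Hence
$\hat\vx\to\vv/\|\vv\|_2\ne\bar\vx$, and for large $\gamma$ both bounds
fail with probability above $1/2$.

\section{Conclusion}
The error bounds for M1bit-CS-L follow from an exponential moment for
the saturated part, column lengths for the unsaturated part, and one
coordinatewise inequality for the penalty. The argument needs no
zero-mean condition, gives the constant explicitly, and applies to every
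$\ell_q$ penalty with $0\le q\le1$.

\end{document}
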